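# Direct target training of monotone Lipschitz hierarchies of any depth

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fuzzy backpropagation algorithm of Stoeva and Nikov compares every neuron directly with the target, but its convergence theorems cover only patterns with one common target. We prove that the same principle, applied to neurons that are tables of averages, learns a whole hierarchical evaluation function from random patterns with noisy unbiased targets, at any depth. The tree is known. Its aggregation functions are unknown, continuous and monotone, with at most $k$ arguments. The output is $L$-Lipschitz in the value of each node, and $L=1$ for Sugeno and Choquet integrals. The $n$ criteria are independent, or each group depends on the others only through a known $r$-valued summary computed along the tree. Under these assumptions the mean squared error is at most $L$ times the sum of the local errors of the nodes. Hence $(nLr/\varepsilon)^{O(k)}$ patterns and operations give expected error $\varepsilon$. For monotone functions on finite scales, we prove a necessary and sufficient condition for convergence under all product distributions with full support. For Sugeno hierarchies with independent inputs and exact targets, a variant is polynomial in the number of weights, with no bound on $k$.

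**Keywords:** Layerwise learning, Sugeno integral, Choquet integral, hierarchical fuzzy systems, multicriteria analysis.

## 1. Introduction

Layered networks are usually trained by propagating the output error backwards, and little can be guaranteed about the outcome. An older approach trains each hidden unit to predict the final target on its own. It appears in the group method of data handling [8], in networks of lookup tables [3] and in deep fuzzy systems [20]. Each unit then has an easy task. However, a unit may discard information that later units need, and its errors may grow from layer to layer.

Deep networks arise naturally in multicriteria analysis, where single criteria are aggregated into complex ones and these into an overall evaluation. An expert can usually draw the tree, but the aggregation functions must be learned from overall evaluations alone [2][19]. Stoeva and Nikov [19] used Sugeno integrals as neurons in order to accommodate correlated criteria. Their fuzzy backpropagation (FBP) algorithm also compares hidden neurons with the final target. They sought fast convergence without local minima, for any number of layers. Their theorems, however, concern training patterns that all have the same target.

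In this paper the target varies with the pattern and may be noisy. We study a direct target (DT) algorithm, which is a version with crisp cells of the procedure of Wang [20]. The contribution is its analysis. Suppose that the tree is known, that the aggregation functions are continuous and monotone, and that the output is $L$-Lipschitz in every node. Suppose also that the criteria are independent, or conditionally independent as described in Section 2.2. Then **the local errors only add up, with no factor lost per layer** (Theorem 1). For a bounded number of arguments per neuron, this gives learning in polynomial time at any depth (Theorem 2). No parametric form, differentiability or lower bound on the influence of a criterion is required.

Theorem 3 characterises the monotone functions on finite scales for which the algorithm converges under independent inputs. Theorem 4 treats Sugeno neurons with many arguments, for independent inputs and exact targets. Earlier guarantees are compared with these in Section 3.4.

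## 2. Description of the algorithm

### 2.1 Hierarchies of criteria and the FBP algorithm

Let $T$ be a rooted tree with $n\ge2$ leaves, called *inputs*. Its other nodes, called *neurons*, have between $2$ and $k$ children. Thus $T$ has fewer than $2n$ nodes. The *layer* of a node is its height, and the root $o$ lies in layer $D<n$. For $x\in\mathbb R^n$, let $x_v$ be the block of inputs below the node $v$, and let $x_{-v}$ be the remaining inputs.

**Definition 1.** A *hierarchy* on $T$ assigns a value $f_v(x_v)\in[0,1]$ to every node as follows.

- At an input $i$, the utility $f_i$ is any nondecreasing function of $x_i$.
- At a neuron $v$ with children $u_1,\dots,u_p$, we have $f_v=G_v(f_{u_1},\dots,f_{u_p})$, where $G_v:[0,1]^p\to[0,1]$ is continuous and nondecreasing.

The output is $f=f_o$. Let $F_v(z,x_{-v})$ be the output when the value of $v$ is replaced by $z\in[0,1]$. The hierarchy has *sensitivity at most $L$* if every function $F_v(\cdot,x_{-v})$ is $L$-Lipschitz.

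Since $F_o(z)=z$, we have $L\ge1$. If every $G_v$ is 1-Lipschitz in each argument, then $L=1$ at any depth. This is the case for the Sugeno integral with respect to a fuzzy measure $g$,

$$G(z)=\bigvee_{A}\Big(g(A)\wedge\bigwedge_{j\in A}z_j\Big),$$

where $\vee$ and $\wedge$ denote maximum and minimum. The neuron of [19], with input set $J$, is the special case

$$s_J=\bigvee_{j\in J}(w_j\wedge z_j)\ \vee\ \bigwedge_{j\in J}z_j. \tag{1}$$

The FBP algorithm moves the weights of a neuron with activation $a$ towards the target $t$, by a step proportional to $|t-a|$. The step does not depend on $j$, so equal weights of a neuron remain equal. From such a start, a single neuron cannot learn even $f=x_1$. We therefore keep the direct comparison with $t$ and change the parametrisation of the neuron.

### 2.2 Direct target algorithm (DT algorithm)

The training patterns are independent copies of a pair $(x,t)$ with $t\in[0,1]$. The law $P$ of $x$ is unknown. We write $E$ for expectation over a new pattern, with the network fixed, and $E_{\rm tr}$ for expectation over the training patterns.

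**Contexts.** To allow correlated criteria, each node carries a known *context* $c_v=c_v(x_v)$ with at most $r$ values. The context of a neuron must be a function of the contexts of its children.

Let $K_v$ be the random operation that keeps $x_{-v}$ and redraws $x_v$ from its conditional law given $c_v$. Put

$$\beta_v=d_{\rm TV}(P,PK_v),\qquad \beta=\max_v\beta_v,$$

where $d_{\rm TV}$ is the supremum over events of the difference of probabilities. Then $\beta_v=0$ exactly when $x_v$ and $x_{-v}$ are conditionally independent given $c_v$. For independent inputs, constant contexts give $r=1$ and $\beta=0$. Correlated examples with $\beta=0$ are given in Section 3.2.

**Table networks.** Every node $v$ has an *activation* $a_v\in[0,1]$ and passes its *state* $H_v=(a_v,c_v)$ to its parent. At an input, $a_i$ is a function of $x_i$ with finitely many values. At a neuron, $a_v$ is a function of the *cell*

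$$Z_v=(H_{u_1},\dots,H_{u_p}).$$

Thus $H_v$ is a function of $Z_v$. The output of the network is $a_o$.

**Training.** Fix an integer $m\ge1$ and put $M=m^2(3mr)^k$.

*Input layer.* Draw $m$ patterns $x^1,\dots,x^m$ and set

$$a_i(x_i)=\frac{\#\{l:x_i^l<x_i\}+\#\{l:x_i^l\le x_i\}}{2m}.$$

*Hidden and output layers.* Train the layers $1,\dots,D$ in turn, each on $M$ new patterns. A neuron has one weight $w_v(z)$ for every cell $z$, initially $1/2$. When a pattern with target $t$ is the $s$-th to fall into $z$, set

$$w_v(z)\leftarrow w_v(z)+\frac1s\big(t-w_v(z)\big).$$

After the $M$ patterns, define $a_v$ as $w_v(Z_v)$ rounded to the nearest multiple of $1/(2m)$.

The weight of a visited cell is the average of its targets. Every activation takes at most $2m+1$ values, so a neuron has at most $(3mr)^k$ cells. The algorithm uses $N=m+DM$ patterns and $O(nN\log(2m))$ operations, counting the evaluation of a context as one operation.

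### 2.3 Conditions for convergence

#### 2.3.1 Convergence in case of arbitrary depth

Fix a hierarchy $f$ of sensitivity at most $L$. The first lemma puts the hidden criteria on scales on which no neuron enlarges a difference. These scales are used only in the proofs.

**Lemma 1.** There are nondecreasing functions $\rho_v:[0,1]\to[0,L]$ such that the variables $Y_v=\rho_v(f_v)$ have the following properties.

(i) $Y_o=f$.

(ii) Let $u$ be a child of $v$. If $x$ and $x'$ differ only in the block of $u$, and $f_u(x)\le f_u(x')$, then

$$0\le f(x')-f(x)\le Y_v(x')-Y_v(x)\le Y_u(x')-Y_u(x). \tag{2}$$

**Proof.** For $z\le z'$ put

$$\ell_v(z,z')=\sup\sum_{l=1}^{q}\ \sup_{x_{-v}}\big|F_v(z_l,x_{-v})-F_v(z_{l-1},x_{-v})\big|,$$

where the outer supremum is over all partitions $z=z_0\le\dots\le z_q=z'$. This is the length of a curve in the supremum norm, so it is additive over adjacent intervals. It is at most $L(z'-z)$. Set $\rho_v(z)=\ell_v(0,z)$. Since $F_o(z)=z$, (i) holds.

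The first inequality in (2) follows from monotonicity. The second follows by taking the trivial partition of $[f_v(x),f_v(x')]$.

For the third, let $\gamma$ be $G_v$ as a function of the value of $u$, with its other arguments fixed at their values in $x$. Since $\gamma$ is continuous and nondecreasing, every partition of $[\gamma(z),\gamma(z')]$ is the image of a partition of $[z,z']$. Moreover, each function $F_v(\gamma(\cdot),x_{-v})$ is one of the functions $F_u(\cdot,x_{-u})$. Hence $\ell_v(\gamma(z),\gamma(z'))\le\ell_u(z,z')$. ∎

Now fix any table network. For a function $H$ of $x$ with finitely many values, write

$$C(Y\mid H)=E\,\mathrm{Cov}(Y,f\mid H)=E\big[(Y-E[Y\mid H])\,f\big].$$

We measure the information lost up to the node $v$ by $C(Y_v\mid H_v)$. This is the covariance between the hidden criterion and the output that remains once the state of $v$ is known.

A neuron first collects the states of its children into a cell, and then compresses the cell into a state. The next two lemmas treat these two steps.

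**Lemma 2.** For a neuron $v$ with children $u_1,\dots,u_p$,

$$C(Y_v\mid Z_v)\le\sum_{j=1}^p C(Y_{u_j}\mid H_{u_j})+2(k+1)L\sum_{j=1}^p\beta_{u_j}.$$

**Proof.** Let $Q=PK_{u_1}\cdots K_{u_p}$. We have

$$P-Q=\sum_j(P-PK_{u_j})K_{u_{j+1}}\cdots K_{u_p}.$$

Random operations do not increase total variation, so $d_{\rm TV}(P,Q)\le\sum_j\beta_{u_j}$.

We first work under $Q$. Given $Z_v$ and $x_{-v}$, the blocks $x_{u_j}$ are then independent, and the $j$-th has the law $P(x_{u_j}\in\cdot\mid H_{u_j})$. Let $R_j$ be the operator that averages over the $j$-th block with this law. Put $B_j=R_{j+1}\cdots R_pY_v$. Then $B_p=Y_v$ and $B_0=E_Q[Y_v\mid Z_v]$, so

$$C_Q(Y_v\mid Z_v)=\sum_{j=1}^pE_Q\big[(B_j-R_jB_j)f\big]. \tag{3}$$

Obtain $x'$ from $x$ by redrawing the $j$-th block with the same law. The pair $(x,x')$ is exchangeable. Therefore every bounded $B$ satisfies

$$E_Q\big[(B-R_jB)f\big]=\tfrac12E_Q\big[(B(x')-B(x))(f(x')-f(x))\big]. \tag{4}$$

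Suppose $f_{u_j}(x)\le f_{u_j}(x')$. Then $f(x')\ge f(x)$. Inequality (2) holds for all values of the other blocks. Averaging it over the blocks $j+1,\dots,p$ gives

$$0\le B_j(x')-B_j(x)\le Y_{u_j}(x')-Y_{u_j}(x).$$

In the opposite case exchange $x$ and $x'$. In both cases the product on the right of (4) can only increase when $B_j$ is replaced by $Y_{u_j}$. For $B=Y_{u_j}$, the left side of (4) is $C_Q(Y_{u_j}\mid H_{u_j})$. By (3),

$$C_Q(Y_v\mid Z_v)\le\sum_jC_Q(Y_{u_j}\mid H_{u_j}). \tag{5}$$

It remains to return to $P$. Let $0\le Y\le L$ and put $V(g)=\min_hE(g-h(H))^2$. Then

$$C(Y\mid H)=\tfrac L4\big(V(Y/L+f)-V(Y/L-f)\big).$$

Each of the functions $Y/L\pm f$ takes values in an interval of length 2, and $h$ may be restricted to that interval. The square then lies in $[0,4]$, so each $V$ changes by at most $4d_{\rm TV}(P,Q)$ when $Q$ is replaced by $P$. Thus each of the at most $k+1$ terms in (5) changes by at most $2L\,d_{\rm TV}(P,Q)$. ∎

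Define the *local errors* of a neuron $v$ and of an input $i$ by

$$e_v=E\big|a_v-E[f\mid Z_v]\big|,\qquad e_i=\tfrac1L\,E\big|Y_i-E[Y_i\mid H_i]\big|.$$

Since $0\le f\le1$, we have $C(Y_i\mid H_i)\le Le_i$.

**Lemma 3.** For every neuron, $C(Y_v\mid H_v)\le C(Y_v\mid Z_v)+Le_v$.

**Proof.** Let $\Delta=E[Y_v\mid Z_v]-E[Y_v\mid H_v]$. This is a function of $Z_v$ with $|\Delta|\le L$ and $E[\Delta\mid H_v]=0$. As $a_v$ is a function of $H_v$, we have $E[\Delta a_v]=0$. Hence

$$C(Y_v\mid H_v)-C(Y_v\mid Z_v)=E[\Delta f]=E\big[\Delta\,(E[f\mid Z_v]-a_v)\big]\le Le_v.\qquad∎$$

In particular, merging cells with equal means of $f$ costs nothing, however different those cells are in other respects. This is why no factor is lost per layer.

**Theorem 1.** Let $f$ be a hierarchy on $T$ of sensitivity at most $L$. For every law of $x$ and every table network on $T$,

$$E(a_o-f)^2\le L\sum_{u}\big(e_u+2(k+1)\beta_u\big), \tag{6}$$

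where the sum is over all nodes. If $\beta=0$, every neuron $v$ also satisfies

$$E\big(a_v-E[f\mid x_v]\big)^2\le L\sum_ue_u. \tag{7}$$

**Proof.** Induction on the layer, using Lemmas 2 and 3, gives

$$C(Y_v\mid Z_v)\le L\sum_{u\text{ strictly below }v}\big(e_u+2(k+1)\beta_u\big). \tag{8}$$

Put $\varphi_v=E[f\mid x_v]$. Both $a_v$ and $E[f\mid Z_v]$ are functions of $Z_v$ with values in $[0,1]$. Hence

$$E(a_v-\varphi_v)^2=E\,\mathrm{Var}(\varphi_v\mid Z_v)+E(a_v-E[f\mid Z_v])^2\le E\,\mathrm{Var}(\varphi_v\mid Z_v)+e_v. \tag{9}$$

At the root, $\varphi_o=Y_o=f$. The variance term then equals $C(Y_o\mid Z_o)$, and (6) follows from (8). This also proves (7) for $v=o$.

Now let $\beta=0$ and $v\ne o$. Obtain $x'$ by redrawing $x_v$ given $Z_v$. Since $Z_v$ determines $c_v$, the blocks $x_v$, $x_v'$ and $x_{-v}$ are independent given $Z_v$. Consequently

$$\varphi_v(x')-\varphi_v(x)=E[f(x')-f(x)\mid x_v,x_v'].$$

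By Jensen's inequality, (2) and the symmetrisation used in (4),

$$\begin{aligned}E\,\mathrm{Var}(\varphi_v\mid Z_v)&\le\tfrac12E(f(x')-f(x))^2\\&\le\tfrac12E\big[(Y_v(x')-Y_v(x))(f(x')-f(x))\big]=C(Y_v\mid Z_v).\end{aligned}$$

Now (8) and (9) give (7). ∎

When $E[t\mid x]=f(x)$, the table $E[f\mid Z_v]$ minimises the neuron's own squared error $E(a_v-t)^2$. So, for $\beta=0$ and finely quantised inputs, Theorem 1 says that nearly optimal neurons form a nearly optimal network.

The following lemma bounds the local errors of the DT algorithm. Put

$$\alpha=E\big|E[t\mid x]-f(x)\big|.$$

This quantity is zero for unbiased targets, whatever the noise.

**Lemma 4.** For the DT algorithm, $E_{\rm tr}\,e_u\le1/m+\alpha$ at every node $u$.

**Proof.** *Inputs.* The level sets of $a_i$ are the sampled values and the open intervals into which they cut the line. Add the new input to the $m$ sampled values. For each of these $m+1$ points, consider the oscillation of $Y_i$ on the level set that contains it in the partition formed by the other $m$ points.

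This oscillation is zero for a repeated value. Otherwise it is at most the increase of $Y_i$ between the two neighbouring points, a missing neighbour being $\pm\infty$. The $m+1$ oscillations therefore sum to at most $2L$. By exchangeability, each has expectation at most $2L/(m+1)$. A mean absolute deviation is at most half the oscillation, and $H_i$ determines $a_i$. Hence $E_{\rm tr}\,e_i\le1/(m+1)$.

*Neurons.* Condition on the training of the lower layers. Let the cell $z$ have probability $p_z>0$, and let it receive $S$ of the $M$ patterns. Put $\tau(z)=E[t\mid Z_v=z]$. Given $S$, the mean squared error of $w_v(z)$ is at most

$$\frac1{4\max(S,1)}\le\frac1{2(S+1)}.$$

Since $S$ is binomial, the expectation of $1/(S+1)$ is at most $1/(Mp_z)$. Thus

$$E_{\rm tr}\big(w_v(z)-\tau(z)\big)^2\le\frac1{2Mp_z}. \tag{10}$$

Multiplying by $p_z$ and summing over the cells gives

$$E_{\rm tr}E\big(w_v(Z_v)-\tau(Z_v)\big)^2\le\frac{(3mr)^k}{2M}=\frac1{2m^2}.$$

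Rounding changes a weight by at most $1/(4m)$, and $E|\tau(Z_v)-E[f\mid Z_v]|\le\alpha$. The claim follows because $1/\sqrt2+1/4<1$. ∎

**Theorem 2.** For every law of $(x,t)$ with $t\in[0,1]$ and every hierarchy $f$ on $T$ of sensitivity at most $L$, the DT algorithm satisfies

$$E_{\rm tr}E(a_o-f)^2\le2nL\Big(\frac1m+\alpha+2(k+1)\beta\Big).$$

In particular, let $\alpha=\beta=0$, $0<\varepsilon<1$ and $m=\lceil2nL/\varepsilon\rceil$. Then

$$N=m+D(3r)^km^{k+2}$$

patterns give expected mean squared error at most $\varepsilon$. In this case $E_{\rm tr}E(a_v-E[f\mid x_v])^2\le\varepsilon$ also holds at every hidden neuron.

**Proof.** Take expectations in (6) and (7), and apply Lemma 4 to the fewer than $2n$ nodes. ∎

For $\beta=0$ and a fixed context, $E[f\mid x_v]$ is a nondecreasing function of $f_v$. The hidden neurons thus estimate the unobserved complex criteria, each measured by its effect on the overall evaluation.

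#### 2.3.2 Necessary and sufficient condition in case of finite scales

Let each input range over a finite subset of $\mathbb R$. Let $f$ be any nondecreasing function of the inputs with values in $[0,1]$. Take $t=f(x)$ and constant contexts.

**Definition 2.** The DT algorithm is *convergent* for $f$ if $E_{\rm tr}E(a_o-f)^2\to0$ as $m\to\infty$, under every product law with full support.

The function $f(x_v,\cdot)$ of the remaining inputs is called a *section* at $v$.

**Theorem 3.** The following are equivalent.

(a) The DT algorithm is convergent for $f$.

(b) At every neuron, of any two sections one is everywhere less than or equal to the other.

(c) $f$ is the output of a hierarchy on $T$ of finite sensitivity.

Condition (b) is the weak separability of utility theory, and its link with tree representations is classical [6]. The new assertion is its equivalence with (a).

**Proof.** (b) ⇒ (c). Define $f_v(x_v)$ as the arithmetic mean of the section $f(x_v,\cdot)$. Sections are comparable at the neurons by (b), and at the inputs by monotonicity. Hence $f_u(x_u)\le f_u(x_u')$ implies $f(x_u,\cdot)\le f(x_u',\cdot)$.

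Replacing the blocks of the children one at a time shows that $f_v$ is a well defined nondecreasing function of $(f_{u_1},\dots,f_{u_p})$ on a finite grid. Extend it by multilinear interpolation, after clamping each argument to the range of the grid. The extension is nondecreasing and Lipschitz, and $f_o=f$.

(c) ⇒ (a) follows from Theorem 2.

(a) ⇒ (b). Suppose that the sections of two blocks $\xi,\xi'$ at $v$ are incomparable. Their difference has positive mean under one product law with full support, and negative mean under another. Interpolating the marginals gives such a law under which both sections have the same mean $\mu$. Use this law outside $v$, and the uniform law inside.

The input space is finite. By (a), with probability tending to 1, the error at every point is less than half the least gap between distinct values of $f$. Call this event $\mathcal A$. On $\mathcal A$, blocks with the same state $H_v$ have identical sections, because the network cannot distinguish them. Two things follow on $\mathcal A$. First, $H_v(\xi)\ne H_v(\xi')$. Second, the cells of $\xi$ and $\xi'$ both have target mean $\mu$.

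The second property depends only on the lower layers, and both cells have probability bounded below independently of $m$. Since $M/m^2\to\infty$, (10) shows that both weights lie within $1/(16m)$ of $\mu$ with probability tending to 1.

For infinitely many $m$, the number $2m\mu$ is within $1/4$ of an integer. For these $m$, two such weights are rounded to the same value, so $H_v(\xi)=H_v(\xi')$. This contradicts the first property. ∎

#### 2.3.3 Convergence in case of Sugeno neurons with many inputs

The exponent in Theorem 2 grows with $k$. For Sugeno integrals and exact targets this can be avoided by training one network for each level $\theta\in(0,1]$. Let the neuron $v$ have $k_v$ children, and let $W=\sum_v2^{k_v}$ be the total number of values of the fuzzy measures. In this subsection $M$ is any positive integer.

At the inputs set $h_i^\theta=\mathbf 1[x_i\ge\theta]$. At a neuron, fit $\mathbf 1[t\ge\theta]$ by minimum-norm least squares on the $2^{k_v}$ products $\prod_{j\in A}h_{u_j}^\theta$. Clip the fitted function to $[0,1]$ to obtain $h_v^\theta$. Each layer uses $M$ new patterns, the same for all $\theta$. The output is

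$$\hat f(x)=\int_0^1\mathbf 1[h_o^\theta(x)\ge1/2]\,d\theta.$$

The coefficients change only when $\theta$ passes a number occurring in the training patterns. The number of arithmetic operations is therefore polynomial in $W$ and $M$.

We use the following result [14, Theorem 1]. For a response bounded by 1 in absolute value and $d$ covariates with any law, minimum-norm least squares on $M$ samples, clipped to $[-1,1]$, has expected squared risk at most $8d/(M+1)$ above that of the best linear function. For a response in $[0,1]$, further clipping to $[0,1]$ cannot increase the risk.

**Theorem 4.** Let the inputs be independent with values in $[0,1]$, and let $f_i=x_i$. Let every neuron be a Sugeno integral with respect to an arbitrary fuzzy measure, and let $t=f(x)$. Then, at any depth and for any $k_v$,

$$E_{\rm tr}E|\hat f-f|\le12\sqrt{nW/M}.$$

**Proof.** Fix $\theta$ and put $b_v=\mathbf 1[f_v\ge\theta]$. Each $b_v$ is a monotone Boolean function of the bits of its children. Let $\pi_v$ be the probability that switching $b_v$ switches $b_o$, with $\pi_o=1$. For a child $u$ of $v$, let $I_u$ be the probability that switching $b_u$ switches $b_v$. By independence and monotonicity,

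$$\pi_u=\pi_vI_u,\qquad \psi_v:=E[b_o\mid x_v]=\text{const}+\pi_vb_v.$$

Let $d_v\le1$ be the squared $L^2$ distance from $b_v$ to the span of $1$ and $h_v^\theta$. Put $\bar d_v=E_{\rm tr}d_v$. At the inputs, $d_i=0$.

For a child $u$ of $v$, let $\Pi_u$ be the orthogonal projection, acting on the block $x_u$, onto the span of $1$ and $h_u^\theta$. These projections commute, and their product projects onto the span of the regressors of $v$. Write $b_v=A+b_uB$, where $A$ and $B$ depend only on the other blocks, $B\in\{0,1\}$ and $EB=I_u$. Then

$$\Big\|b_v-\prod_u\Pi_u\,b_v\Big\|^2\le\sum_u\|b_v-\Pi_ub_v\|^2=\sum_uI_ud_u.$$

For functions of $x_v$, the squared risk differs by a constant from the squared distance to $\psi_v$. With $\delta_v=8\cdot2^{k_v}/M$, the quoted result therefore gives

$$\pi_v^2\bar d_v\le E_{\rm tr}E(h_v^\theta-\psi_v)^2\le\pi_v\sum_u\pi_u\bar d_u+\delta_v. \tag{11}$$

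If $\pi_v\ge\sqrt{\delta_v}$, divide (11) by $\pi_v$. Otherwise use $\bar d_v\le1$. In both cases

$$\pi_v\bar d_v\le\sum_u\pi_u\bar d_u+\sqrt{\delta_v}.$$

Apply this inductively below the root, and apply (11) at the root. Since the squared error is also at most 1,

$$E_{\rm tr}E(h_o^\theta-b_o)^2\le\sum_v\sqrt{\delta_v}\le\sqrt{8nW/M}.$$

Thresholding at $1/2$ errs with probability at most four times this. Integrating over $\theta$ proves the claim, because $f=\int_0^1\mathbf 1[f\ge\theta]\,d\theta$ and $4\sqrt8<12$. ∎

## 3. Examples and comparison

### 3.1 Aggregation functions

Theorem 2 applies with $L=1$ to any mixture of Sugeno integrals, Choquet integrals, ordered weighted averages and copulas. It also covers multilinear extensions of monotone Boolean functions. The algorithm need not know which type stands at which node, nor the utilities of the inputs.

For the neurons (1), no bound on the number of arguments is needed. Put $w_A=\bigvee_{j\in A}w_j$. For disjoint nonempty sets $A$ and $B$,

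$$s_{A\cup B}=(w_A\wedge s_A)\vee(w_B\wedge s_B)\vee(s_A\wedge s_B).$$

To verify this, cut at a level $\theta$. If $w_A\ge\theta$, then $s_A\ge\theta$ means that $w_j\wedge z_j\ge\theta$ for some $j\in A$. Otherwise it means that $z_j\ge\theta$ for all $j\in A$. The identity follows in each of the four cases for $w_A$ and $w_B$.

Each such neuron can thus be replaced by a binary tree chosen without knowing its weights. Hence, for $\alpha=\beta=0$ on the resulting binary tree, every tree of neurons (1) is learned from $O(r^2n^5/\varepsilon^4)$ patterns.

### 3.2 Correlated criteria

In each of the following models $\beta=0$, however strong the correlation. The numerical parameters of the model need not be known.

1. **Markov chain.** The inputs, read from left to right, form a Markov chain on $s$ levels. Let $c_v$ consist of the first and last input of the block. The Markov property gives the conditional independence, and $r=s^2$.

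2. **Common hidden quality.** Given a latent real variable $\lambda$ with any law, the inputs are independent, and $P(x_i=j\mid\lambda)$ is proportional to $p_{ij}e^{j\lambda}$ for $j=0,\dots,s$. This is the Rasch model. Let $c_v$ be the sum of the block. The law of $x_v$ given $c_v$ and $\lambda$ does not involve $\lambda$, so $\beta=0$ with $r=ns+1$.

3. **Overlapping groups.** The criteria are independent and have $s$ levels, but each may feed several leaves. Let $c_v$ list the values of the criteria that occur both inside and outside the block. If there are at most $q$ of them at each node, then $r=s^q$.

### 3.3 The role of the assumptions

In the noisy parity problem one observes uniform vectors $\xi\in\{0,1\}^d$ with labels $y\in\{0,1\}$ such that $E[y\mid\xi]=\frac14+\frac12\chi_A(\xi)$. Here $\chi_A$ is the parity of the bits in an unknown set $A$, which we may take nonempty and proper. No polynomial algorithm for predicting $\chi_A$ is known [1]. A polynomial learner for $k=2$, $L\le3/2$ and $\alpha=0$ would provide one if any of the following three assumptions were dropped.

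*Monotonicity.* Use the neurons $|z-z'|$ and give the inputs outside $A$ the utility zero. Apply $z\mapsto\frac14+\frac z2$ at the root, and take $t=y$.

*Restricted dependence.* Parity has a fixed formula of minima and maxima with $O(d^2)$ leaves. Feed these leaves with copies of the bits and their negations, as in [11]. Constant utilities set the bits outside $A$ to zero. Treat the root and the target as before.

*Known tree.* Take $t=(\sum_i\xi_i+y)/(d+1)$. Then

$$(d+1)E[t\mid\xi]=\sigma\Big(\sum_{i\in A}\xi_i\Big)+\sum_{i\notin A}\xi_i,\qquad \sigma(j)=j+\tfrac14+\tfrac12\mathbf 1[j\text{ odd}].$$

The linear interpolation of $\sigma$ has slopes $3/2$ and $1/2$. So $E[t\mid\xi]$ is a binary hierarchy of sensitivity at most $3/2$, on a tree that depends on $A$. A mean squared error below a small multiple of $d^{-2}$ suffices to predict $\chi_A$.

### 3.4 Comparison with earlier results

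Schapire [17] learns probabilistic read-once Boolean formulas under product laws, even when the tree is unknown. Through level cuts, his result applies to trees of neurons (1) with exact targets and independent inputs. That reduction does not cover Choquet integrals, general real-valued noise or correlated criteria.

Malach and Shalev-Shwartz [13] analyse layerwise training of Boolean circuits on complete binary trees. They assume a lower bound on the correlation of each influential gate with the label. Ren, Dandi, Krzakala and Lee [16] treat nondegenerate random hierarchy models, with a sample size exponential in the number of layers. Daniely [4] allows any depth but needs intermediate labels. Kearns, Roth and Ryu [12] study networks of units that all predict the label. They allow arbitrary dependence, but compete with linear or additive models and need the features to be seen repeatedly.

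For smooth compositions of fixed depth, optimal or nearly optimal rates are known for estimators defined by global minimisation [7][18]. Those results do not provide a polynomial algorithm. Pinkse [15] uses weak separability to estimate nested functions by averaging over the remaining variables. Kalai [9] efficiently learns a monotone Lipschitz function of one additive model.

Bounding a squared error by a covariance, through monotonicity and a Lipschitz condition, is an idea used for single neurons in [9][10]. The decomposition (3)–(4) is of Efron–Stein type [5]. The new step is that the conditional covariance is both subadditive over subtrees and stable under compression to a prediction of the target. To our knowledge, Theorem 2 is the first polynomial guarantee for a nonparametric class of real-valued hierarchies of unrestricted depth, learned from random patterns and final targets alone.

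## 4. Conclusions

We have analysed training by direct comparison of every neuron with the target. Consider a monotone hierarchy of sensitivity at most $L$ on a known tree, with unbiased targets and with inputs that are conditionally independent given the contexts. For such a hierarchy the DT algorithm has the following properties:

1. each neuron solves its own convex problem, and the local errors only add up;
2. for fixed $k$, the numbers of patterns and operations are polynomial in $n$, $L$, $r$ and $1/\varepsilon$, at any depth;
3. the hidden neurons estimate the effects of the unobserved complex criteria;
4. departures from unbiasedness and from conditional independence enter the bound on the output error linearly.

For monotone functions on finite scales, convergence under all product laws with full support is equivalent to weak separability along the tree.

The algorithm returns a network of tables, and we do not claim that it recovers the fuzzy measures. The polynomial bounds are not claimed to be optimal. No simulations were carried out, so the practical size of the errors remains to be measured.

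## Appendix 1: Notation list

| Symbol | Meaning |
|---|---|
| $n$, $k$, $D$, $o$ | number of inputs, largest number of children, depth, root |
| $x_v$, $x_{-v}$ | inputs below $v$, remaining inputs |
| $f_v$, $f$, $t$ | true value of $v$, true output, target |
| $L$, $Y_v$ | sensitivity, rescaled value of $v$ |
| $c_v$, $r$ | context, bound on its number of values |
| $a_v$, $H_v$, $Z_v$ | activation, state, cell |
| $C(Y\mid H)$ | mean conditional covariance of $Y$ and $f$ |
| $e_v$ | local error |
| $\alpha$, $\beta$ | bias of the targets, dependence not captured by the contexts |
| $m$, $M$, $N$ | resolution, patterns per layer, total number of patterns |
| $W$ | total number of values of the fuzzy measures |
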